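\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\dd{\,\mathrm{d}}
\def\eqd{\stackrel{\mathrm{law}}{=}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\arccosh}{arccosh}

\title{On the reduction of multivariate $f$-divergences\\ to a univariate location family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali and Silvey observed that all $f$-divergences of the multivariate normal location family can be computed in one univariate location family.
We ask which other families reduce in this way to the translates of a smooth positive density on the line.
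We first consider positive spherical densities on $\bbR^d$, $d\ge2$, whose generator is $C^2$ with negative derivative, under a mild non-degeneracy condition when $d=2$.
The univariate shift may depend arbitrarily on the pair of densities, and no tail condition is imposed.
We prove that exactly two types of such location families are reducible: the normal family and the Student family with $d$ degrees of freedom.
Second, we consider smooth positive models with at least two parameters on any sample space, and take as the shift a complete Riemannian distance, for instance a complete Fisher--Rao distance.
Up to a sufficient statistic, the reducible models are then the normal location families and an explicit one-parameter series of models on each real hyperbolic space.
\end{abstract}

\section{Introduction}
For a convex generator $f:(0,\infty)\to\bbR$ with $f(1)=0$, the $f$-divergence~\cite{AS,Cs} between two positive probability density functions (PDFs) is
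$$
I_f(p:p'):=\int p\, f\left(\frac{p'}{p}\right).
$$
A standard density $p$ on $\bbR^d$ generates the PDFs $p_{\mu,\Sigma}(x)=(\det\Sigma)^{-1/2}p(\Sigma^{-1/2}(x-\mu))$.
We write $\Delta=\|\Sigma^{-1/2}(\mu_2-\mu_1)\|$ for the Mahalanobis distance.
For the normal standard density, Ali and Silvey~\cite[Section~6]{AS} recorded three properties.
\begin{enumerate}
\item[P1.] $I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})$ is an increasing function of $\Delta$.
\item[P2.] $I_f(p_{\mu,\Sigma_1}:p_{\mu,\Sigma_2})$ is a function of the eigenvalues of $\Sigma_2\Sigma_1^{-1}$.
\item[P3.] $I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=I_f(q:q(\cdot-\Delta))$, where $q$ is the PDF of $N(0,1)$.
\end{enumerate}
Nielsen and Okamura~\cite{NO} extended P1 and P2 to spherical standard densities.
They stated P3 only for the normal family, where they used it to estimate and tabulate divergences with no closed form~\cite[Section~3.3]{NO}.
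For the multivariate Cauchy family, they pointed out that explicit expressions are hard to obtain.

This paper is about P3. We let both the univariate density and the shift be free.

\begin{definition}\label{def}
Let $q$ be a positive $C^\infty$ PDF on $\bbR$.
A family $\{p_\theta\}$ of positive PDFs \emph{reduces to $q$} if for all $\theta,\theta'$ there is a real number $\delta=\delta(\theta,\theta')$, the \emph{shift}, such that
$$
I_f(p_\theta:p_{\theta'})=I_f(q:q(\cdot-\delta))\qquad\text{for every generator } f.
$$
The family is \emph{reducible} if it reduces to some such $q$.
\end{definition}

Any single pair of PDFs can be moved to the line through its likelihood ratio.
The content of the definition is that one location family serves for all pairs and all generators.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
Family & Density, up to a constant & $q(y)$, up to a constant & Shift\\ \hline\hline
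Normal location & $\exp(-\|x\|^2/2)$ & $\exp(-y^2/2)$ & $\Delta$\\
Student location, $\nu=d$ & $(1+\|x\|^2/d)^{-d}$ & $\cosh^{-d}y$ & $\arccosh\left(1+\frac{\Delta^2}{2d}\right)$\\
On $\bbH^n$, $k>n-1$ & $\cosh^{-k}\rho(\theta,x)$ & $\cosh^{-k}y$ & $\rho(\theta,\theta')$\\
On the boundary of $\bbH^n$ & Poisson kernel & $\cosh^{-(n-1)}y$ & $\rho(\theta,\theta')$\\ \hline
\end{tabular}
\caption{The reducible families of Theorems~\ref{thm:sph} and~\ref{thm:model}. Here $\rho$ is the distance of the hyperbolic space $\bbH^n$, and $\cosh^{-k}y$ means $(\cosh y)^{-k}$.}\label{tab}
\end{table}

Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item Among spherical location families in dimension $d\ge2$ satisfying Assumption~\ref{ass} (a $C^2$ generator with negative derivative, non-degenerate if $d=2$), only the normal family and the Student family with $\nu=d$ are reducible (Theorem~\ref{thm:sph}). In particular, the multivariate Cauchy family is not.
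\item Among location families in dimension $d\ge2$ with a positive log-concave density of finite Fisher information (strictly log-concave if $d=2$), only the normal families are reducible. No symmetry is assumed (Theorem~\ref{thm:lc}).
\item A smooth positive model with at least two parameters reduces with a complete Riemannian distance as shift exactly when, up to a sufficient statistic, it is a normal location family or one of the hyperbolic families of Table~\ref{tab} (Theorem~\ref{thm:model}).
\end{itemize}

That the families of Table~\ref{tab} are reducible follows quickly from their symmetries.
For the Student family with $\nu=d$, the symmetry is the known conformal invariance~\cite{DS,KM}.
In the case $d=1$ it underlies the results of~\cite{NOC} on Cauchy distributions, and \cite{NOG} studies the invariance of $f$-divergences under general groups.
These works start from a symmetry. Our theorems go in the converse direction, where we know of no earlier classification.

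We borrow several ideas. The composition of power functions of log-concave shifts is familiar in differential privacy~\cite{AD,DRS}. The normal case ends with Maxwell's functional equation. Recovering a geometry from a Hessian equation goes back to Obata and Tashiro~\cite{Ob,Ta}.
We also use the uniqueness theorem for moment measures~\cite{CK} and H\"ormander's estimate for oscillatory integrals~\cite{Ho}. Both are stated where they are needed.

Section~\ref{sec:uni} collects facts on univariate shifts.
Section~\ref{sec:loc} treats multivariate location families, and Section~\ref{sec:model} treats general models.

\section{The $f$-divergences of a univariate location family}\label{sec:uni}

\subsection{Equivalent pairs}
Call two pairs $(p,p')$ and $(q,q')$ of positive PDFs \emph{equivalent} if all their $f$-divergences agree.
The generators $(u-c)_+-(1-c)_+$, $c>0$, show that this happens if and only if
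$$
\frac{p'(X)}{p(X)}\eqd\frac{q'(Y)}{q(Y)},\qquad X\sim p,\quad Y\sim q.
$$
This is the usual equivalence of binary experiments~\cite{To}.
Events and statistics may depend on an auxiliary independent uniform variable, which does not affect likelihood ratios.

If a statistic $T$ has PDFs $q$ and $q'$ under $p$ and $p'$, then $E_p[p'/p\mid T]=q'(T)/q(T)$.
The strict concavity of the square root therefore gives
\begin{equation}\label{eq:suff}
\int\sqrt{pp'}=\int\sqrt{qq'}\quad\Longrightarrow\quad \frac{p'}{p}=\frac{q'(T)}{q(T)}\quad\text{almost surely.}
\end{equation}

\subsection{Log-concave shifts}
For a density $q$ as in Definition~\ref{def}, we write
$$
q=e^{-W},\qquad Y\sim q,\qquad Q(y):=\int_y^\infty q,\qquad J(\alpha):=q(Q^{-1}(\alpha)),\qquad L:=\sup W'.
$$
For a real random variable $Z$, let $Z^*$ be the nonincreasing function on $(0,1)$ which has the law of $Z$ under Lebesgue measure.

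\begin{lemma}\label{lem:convex}
Suppose that $W'$ vanishes at each of its local extrema and that $W'(Y)$ has a symmetric law.
Then $W$ is convex, $W'$ is strictly increasing where it is nonzero, and $W$ is even after a translation. Moreover
\begin{equation}\label{eq:J}
J(\alpha)=\int_0^\alpha (W'(Y))^*(a)\dd a.
\end{equation}
\end{lemma}

\begin{proof}
On each component of $\{W'\ne0\}$, the function $W'$ has no local extremum, so it is strictly monotone.
No component is bounded, since $W'$ would vanish at both ends.
As $q$ is integrable, $W'$ takes both signs. So there are two components, and $W'$ is negative on the left one and positive on the right one.
It tends to zero at their finite endpoints, hence it increases on both.

Now $J'(\alpha)=W'(Q^{-1}(\alpha))=(W'(Y))^*(\alpha)$ and $J(0+)=0$, which is Eq.~(\ref{eq:J}).
The symmetry of $W'(Y)$ gives $J(1-\alpha)=J(\alpha)$.
Since $(Q^{-1})'=-1/J$, the density $q$ is symmetric about its median.
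\end{proof}

The next statement is a form of the Neyman--Pearson lemma.

\begin{lemma}\label{lem:NP}
Let $W$ be convex and $\delta\ge0$. Let $(p,p')$, with distributions $(P,P')$, be equivalent to $(q,q(\cdot-\delta))$.
Then $P(A)=Q(y)$ implies $P'(A)\le Q(y-\delta)$.
Moreover, some statistic $T$ has PDF $q$ under $P$ and PDF $q(\cdot-\delta)$ under $P'$.
\end{lemma}

\begin{proof}
The ratio $\Lambda:=q(\cdot-\delta)/q$ is nondecreasing. With $c=\Lambda(y)$,
$$
P'(A)-cP(A)\le\int(p'-cp)_+=\int(\Lambda-c)_+\,q=Q(y-\delta)-c\,Q(y).
$$
For the second claim, given the observation $x$, draw $T$ from the conditional law of $Y$ given $\Lambda(Y)=p'(x)/p(x)$.
Under $P$ we have $(p'/p,T)\eqd(\Lambda(Y),Y)$, so $T$ has PDF $\Lambda q$ under $P'$.
\end{proof}

\subsection{Powers of the hyperbolic secant}
For $k>0$, let $q_k(y)\propto\cosh^{-k}y$. We have
\begin{equation}\label{eq:qk}
\frac{q_k(y-\delta)}{q_k(y)}=(\cosh\delta-w\sinh\delta)^{-k},\qquad w=\tanh y.
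\end{equation}
If $Y\sim q_k$, then $\tanh Y$ has PDF proportional to $(1-w^2)^{k/2-1}$ on $(-1,1)$, and $E[\tanh^2Y]=1/(k+1)$.
For integer $k$, this is the law of one coordinate of a uniform point on the unit sphere of $\bbR^{k+1}$.

\section{Reducible multivariate location families}\label{sec:loc}
Let $d\ge2$. By affine invariance, it is enough to consider the family $\{p(\cdot-\mu):\mu\in\bbR^d\}$.
We write $p=e^{-V}$ and $X\sim p$. When $p$ is spherical, we put
$$
V(x)=v(\|x\|),\qquad R:=v'(\|X\|),\qquad S:=\partial_1V(X)=R\,\frac{X_1}{\|X\|}.
$$
The two factors of $S$ are independent. Given $R=r>0$, the PDF of $S$ is
\begin{equation}\label{eq:cond}
c_d\, r^{2-d}(r^2-w^2)^{(d-3)/2},\qquad |w|<r.
\end{equation}

\begin{assumption}\label{ass}
(i) $p(x)=\widetilde p(\|x\|^2)$, where $\widetilde p:[0,\infty)\to(0,\infty)$ is $C^2$ and $\widetilde p^{\,\prime}<0$ on $(0,\infty)$.\\
(ii) If $d=2$, every level set of $v'$ has Lebesgue measure zero.
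\end{assumption}

Condition (i) is the assumption of~\cite{NO} on the standard density, except that we ask for one more derivative and allow $\widetilde p^{\,\prime}(0)=0$.
Condition (ii) follows from (i) when $\widetilde p$ is real-analytic.

\begin{theorem}[Reducible spherical location families]\label{thm:sph}
Under Assumption~\ref{ass}, the location family of $p$ is reducible if and only if, for some $\sigma>0$,
$$
p(x)\propto\exp\left(-\frac{\|x\|^2}{2\sigma^2}\right)\qquad\text{or}\qquad p(x)\propto\left(1+\frac{\|x\|^2}{\sigma^2}\right)^{-d}.
$$
In the second case, it reduces to $q_d$ with shift $\arccosh\left(1+\|\mu_1-\mu_2\|^2/(2\sigma^2)\right)$.
\end{theorem}

Small shifts determine $q$ and force $v'$ to be unimodal.
Large shifts then determine $p$, by a different argument for each kind of tail.

\subsection{Small shifts}

\begin{lemma}\label{lem:score}
Let $V$ be locally Lipschitz, and suppose that the location family of $p$ reduces to $q$.
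Fix a unit vector $e$, and let $\delta(t)$ be a shift for the pair $(p,p(\cdot-te))$.
As $t\downarrow0$, the ratio $\delta(t)/t$ stays bounded. Each of its limit points $c$ is nonzero and satisfies $\partial_eV(X)\eqd c\,W'(Y)$.
\end{lemma}

\begin{proof}
The total variation distance between $q$ and $q(\cdot-\delta)$ is continuous in $\delta$, vanishes only at $0$, and tends to $1$ as $|\delta|\to\infty$.
Hence $\delta(t)\ne0$ and $\delta(t)\to0$.
We have
$$
V(X)-V(X-te)\eqd W(Y)-W(Y-\delta(t)).
$$
Divided by $t$, this variable converges in law to $\partial_eV(X)$. Divided by $\delta(t)$, it converges in law to $W'(Y)$.
Neither limit is almost surely zero, because a PDF cannot be invariant under a line of translations.
The claims follow from Slutsky's lemma.
\end{proof}

\begin{lemma}\label{lem:normalize}
Let $p$ be spherical, with $v$ locally Lipschitz and nondecreasing on $[0,\infty)$. If $d=2$, assume that $R$ has no atom.
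Suppose that the location family reduces to $q$. After an affine change of the variable $y$, the following statements hold.
\begin{enumerate}
\item[(a)] $W$ is even and convex, $W''>0$ wherever $W'\ne0$, and $S\eqd W'(Y)$.
\item[(b)] For each $t>0$ there is a shift $\delta(t)>0$ with
\begin{equation}\label{eq:star}
V(X+te_1)-V(X)\eqd W(Y+\delta(t))-W(Y),
\end{equation}
\begin{equation}\label{eq:TV}
Q(\delta(t)/2)=\Pr(X_1>t/2).
\end{equation}
\item[(c)] The function $\delta$ is subadditive, and $\delta(t)/t\to1$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:score}, we can rescale $y$ so that $S\eqd W'(Y)$. We claim that
\begin{equation}\label{eq:sqrt}
\Pr(|S-u|\le\varepsilon)=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\downarrow0,\qquad\text{for every }u\ne0.
\end{equation}
For $d\ge3$, the density in Eq.~(\ref{eq:cond}) is at most $c_d/|w|$, which is enough.
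For $d=2$, it is at most $c_2|w|^{-1/2}(r-|w|)^{-1/2}$.
So $\varepsilon^{-1/2}\Pr(|S-u|\le\varepsilon\mid R=r)$ is bounded uniformly in $r$ and in $\varepsilon<|u|/2$, and it tends to zero when $r\ne|u|$.
Dominated convergence gives the claim.

If $W''(y_0)=0$, then $W'(y)-W'(y_0)=O((y-y_0)^2)$, and so $\Pr(|W'(Y)-W'(y_0)|\le\varepsilon)\ge c\sqrt\varepsilon$.
By Eq.~(\ref{eq:sqrt}), this requires $W'(y_0)=0$. Lemma~\ref{lem:convex} now gives (a).

Since $p$ and $q$ are even, the signs of the shifts do not matter, and Eq.~(\ref{eq:star}) follows.
Both densities are radially nonincreasing. Hence $\int\min(p,p(\cdot-te_1))=2\Pr(X_1>t/2)$, and likewise for $q$. This gives Eq.~(\ref{eq:TV}).

For (c), take the statistic $T$ of Lemma~\ref{lem:NP} for the locations $0$ and $(t+t')e_1$.
Apply the inequality of that lemma twice to $\{T>0\}$, passing through the location $te_1$.
We get $Q(-\delta(t+t'))\le Q(-\delta(t)-\delta(t'))$, which is subadditivity.
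Finally, a limit point $c>0$ of $\delta(t)/t$ satisfies $cW'(Y)\eqd W'(Y)$, so $c=1$.
\end{proof}

\subsection{The normal location family}
When the shift is the Mahalanobis distance itself, two divergences already single out the normal family. This remains true for a reduction to any lower dimension.

\begin{proposition}\label{prop:maxwell}
Let $p$ and $q$ be positive, continuous, spherical and radially nonincreasing PDFs on $\bbR^d$ and $\bbR^m$, with $1\le m<d$.
Suppose that for all $t>0$ the pairs $(p,p(\cdot-te_1))$ and $(q,q(\cdot-te_1))$ have the same total variation distance and the same Hellinger distance.
Then $p$ is normal.
\end{proposition}

\begin{proof}
As in Eq.~(\ref{eq:TV}), the total variation distances determine the one-dimensional marginals.
By the Cram\'er--Wold theorem, $q$ is the PDF of $(X_1,\dots,X_m)$.
By Eq.~(\ref{eq:suff}) and continuity, $p(x-te_1)/p(x)$ does not depend on $x_d$.
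Write $p(x)=\widetilde p(\|x\|^2)$ and take $x=te_1+ue_d$. We get $\widetilde p(t^2+u^2)\,\widetilde p(0)=\widetilde p(t^2)\,\widetilde p(u^2)$, so $\widetilde p$ is an exponential function.
\end{proof}

\begin{lemma}\label{lem:lc}
In the setting of Lemma~\ref{lem:normalize}, if $v$ is convex, then $p$ is normal.
\end{lemma}

\begin{proof}
Let $\varphi(r)\propto r^{d-1}e^{-v(r)}$ be the PDF of $\|X\|$, and let $\alpha(r):=\Pr(\|X\|>r)$.
We have $S\le R$, and $v'$ is nondecreasing. So Eq.~(\ref{eq:J}) and an integration by parts give
$$
J(\alpha(r))\le\int_0^{\alpha(r)}R^*=\int_r^\infty v'\varphi=\varphi(r)+(d-1)\int_r^\infty\frac{\varphi(u)}{u}\dd u\le\varphi(r)+\frac{(d-1)\alpha(r)}{r}.
$$
Therefore $y(r):=Q^{-1}(\alpha(r))$ satisfies
$$
y'(r)=\frac{\varphi(r)}{J(\alpha(r))}\ge1-\frac{d-1}{r}\,\frac{\alpha(r)}{J(\alpha(r))}.
$$
The right-hand side tends to $1$, because $J(\alpha)/\alpha\to L\in(0,\infty]$ as $\alpha\downarrow0$.
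By Eq.~(\ref{eq:TV}), $\delta(2r)/2\ge y(r)$. Hence $\liminf_{t\to\infty}\delta(t)/t\ge1$.

Subadditivity gives $\delta(jt)/j\le\delta(t)\le j\,\delta(t/j)$ for all integers $j\ge1$.
Letting $j\to\infty$, we find $\delta(t)=t$. Proposition~\ref{prop:maxwell} applies with $m=1$.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:sph}]
\underline{Step 1: the two families are reducible.}
The normal case is P3. Let $p(x)\propto(1+\|x\|^2)^{-d}$.
The stereographic image $Z:=(2X,1-\|X\|^2)/(1+\|X\|^2)$ is uniform on the unit sphere of $\bbR^{d+1}$. With $t=\|\mu\|$,
$$
\frac{1+\|X-\mu\|^2}{1+\|X\|^2}=1+\frac{t^2}{2}-\left\langle\left(\mu,-\frac{t^2}{2}\right),Z\right\rangle.
$$
If $\cosh\delta=1+t^2/2$, the vector $(\mu,-t^2/2)$ has length $\sinh\delta$.
So $p(X-\mu)/p(X)\eqd(\cosh\delta-Z_1\sinh\delta)^{-d}$, and Eq.~(\ref{eq:qk}) gives the reduction to $q_d$.

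\medskip\noindent
\underline{Step 2: $v'$ is unimodal.}
From now on, suppose that the family reduces to $q$, normalized as in Lemma~\ref{lem:normalize}. Then $L=\sup v'$.
By part (a) of that lemma, $S$ has a $C^\infty$ density on $(0,L)$. We show that $R$ has one too.

Put $K_\beta(u):=|u|^{\beta-1}1_{\{u<0\}}/\Gamma(\beta)$, and define a measure on $(0,\infty)$ by $N(B):=E[R^{2-d};R^2\in B]$.
Let $\beta=(d-1)/2$. By Eq.~(\ref{eq:cond}), the density of $S$ at $\sqrt u$ is a constant multiple of $(K_\beta*N)(u)$ for almost every $u>0$.
Let $N_0$ be the restriction of $N$ to an interval $[a,b]\subset(0,L^2)$.
The function $K_\beta*(N-N_0)$ is smooth on $(a,b)$, so $K_\beta*N_0$ is smooth there as well.

The function $K_\beta*N_0$ is locally integrable and supported in $(-\infty,b]$, and $K_\beta$ is smooth away from the origin.
Hence $K_\beta*K_\beta*N_0=K_{d-1}*N_0$ is smooth on $(a,b)$.
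Its derivative of order $d-1$ is $\pm N_0$. So $R$ has a smooth density on $(0,L)$.

If $v''(r)=0$ at some $r>0$, then $\Pr(|R-v'(r)|\le\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.
Since $v'(r)>0$, this forces $v'(r)=L$.
Thus $v'$ is strictly monotone on each component of $\{r>0:v'(r)<L\}$, and no component lies between two points where $v'=L$.
As $v'(0)=0$, there are two possibilities:
\begin{itemize}
\item $v'$ is nondecreasing;
\item $v'$ attains its maximum $L<\infty$ and afterwards decreases to a limit $\lambda\in[0,L)$.
\end{itemize}
In the first case $p$ is normal by Lemma~\ref{lem:lc}. We now assume the second.

\medskip\noindent
\underline{Step 3: the limit of large shifts.}
The variable $S$ has no atom, so $W'$ is strictly increasing. By Eq.~(\ref{eq:TV}), $\delta(t)\to\infty$ as $t\to\infty$. For fixed $x$ and $y$,
$$
V(x+te_1)-v(t)\to\lambda x_1,\qquad W(y+\delta(t))-W(\delta(t))\to Ly.
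$$
So the variable in Eq.~(\ref{eq:star}) converges in law under two different centerings. Their difference must converge. Thus, for some constant $c_0$,
\begin{equation}\label{eq:limit}
v(t)-W(\delta(t))\to c_0,\qquad \lambda X_1-V(X)+c_0\eqd LY-W(Y).
\end{equation}

\medskip\noindent
\underline{Step 4: if $\lambda=0$, then $p$ is invariant under an inversion.}
Define $y(r)$ by $\Pr(\|X\|\le r)=Q(y(r))$.
The function $v$ is strictly increasing, and $W(y)-Ly$ is strictly decreasing.
Comparing quantiles in Eq.~(\ref{eq:limit}), we obtain $v(r)-c_0=W(y(r))-Ly(r)$.
Differentiating the definition of $y(r)$ then gives
$$
Cr^{d-1}e^{-v(r)}=-y'(r)\,e^{-W(y(r))}=-y'(r)\,e^{-Ly(r)}e^{c_0-v(r)}.
$$
Since $y(0+)=+\infty$, we get $e^{-Ly(r)}=(r/r_0)^d$ for some $r_0>0$.

Rescale $x$ and $y$ separately so that $Y\eqd-\log\|X\|$. Eq.~(\ref{eq:star}) still holds, with a rescaled function $\delta$ which tends to infinity.
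Now $W(y)=v(e^{-y})+d\cdot y+\text{const}$.
Write $V(x)=v(0)+\omega(\|x\|^2)$. The function $\omega$ is $C^2$ and strictly increasing on $[0,\infty)$, with $\omega(0)=0$.
The evenness of $W$ becomes
\begin{equation}\label{eq:inv}
\omega(u)=d\log u+\omega(1/u),
\end{equation}
and Eq.~(\ref{eq:star}) becomes
\begin{equation}\label{eq:dil}
V(X+te_1)-V(X)\eqd d\cdot\delta(t)+V(e^{-\delta(t)}X)-V(X).
\end{equation}

\medskip\noindent
\underline{Step 5: if $\lambda=0$, then $p$ is the Student density.}
Fix $z\ge1$ and put $s:=zd$. Let $E_z$ denote expectation for the PDF proportional to $p^{1+z}$, and let $m(z):=E_z\|X\|^2$.
By Eq.~(\ref{eq:inv}), this PDF has finite moments of every order less than $2s+d$. Put
$$
g(x):=e^{z\omega(\|x\|^2)}=\|x\|^{2s}e^{z\omega(\|x\|^{-2})}.
$$
Taking exponential moments of order $z$ in Eq.~(\ref{eq:dil}) gives
\begin{equation}\label{eq:g}
E_z\,g(X+te_1)=e^{s\delta(t)}E_z\,g(e^{-\delta(t)}X).
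\end{equation}
Since $\omega$ is $C^2$ up to $0$, we have $\|\Hess g(x)\|\le C(1+\|x\|)^{2s-2}$.
Moreover, $t^{2-2s}\Hess g(te_1+x)$ converges, locally uniformly in $x$, to the Hessian of $\|\cdot\|^{2s}$ at $e_1$. That matrix has trace $2s(2s+d-2)$.

Expand $g$ to first order at $te_1$. The linear term has mean zero.
For $t\ge1$, the remainder is at most $Ct^{2s-2}(1+\|X\|)^{2s}$. By dominated convergence,
$$
E_z\,g(X+te_1)=e^{z\omega(t^2)}\left(1+\frac{z(2s+d-2)\,m(z)}{t^2}+o(t^{-2})\right).
$$
Expanding at the origin gives $E_z\,g(e^{-\delta}X)=1+O(e^{-2\delta})$.
By Eq.~(\ref{eq:g}) we have $e^{\delta(t)}\sim t^2$, so this error is $O(t^{-4})$.
Take logarithms in Eq.~(\ref{eq:g}) and divide by $z$:
$$
\lim_{t\to\infty}t^2\left(d\cdot\delta(t)-\omega(t^2)\right)=(2zd+d-2)\,m(z).
$$
The left-hand side is a constant $b>0$ independent of $z$.
With $\beta=1+z$ and $u=\|x\|^2$, this says
$$
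\int_0^\infty\left[(2\beta d-d-2)\,u^{d/2}-b\,u^{d/2-1}\right]e^{-\beta\omega(u)}\dd u=0,\qquad\beta\ge2.
$$
Integrate by parts the terms of the bracket which do not contain $\beta$. The boundary terms vanish by Eq.~(\ref{eq:inv}). After division by $2\beta$,
$$
\int_0^\infty u^{d/2}\left[d-\left(u+\frac bd\right)\omega'(u)\right]e^{-\beta\omega(u)}\dd u=0,\qquad\beta\ge2.
$$
Since $\omega$ is strictly increasing, the uniqueness of Laplace transforms shows that the bracket vanishes.
Hence $\omega(u)=d\log(1+ud/b)$, and $p$ is a Student density with $d$ degrees of freedom.

\medskip\noindent
\underline{Step 6: the case $\lambda>0$ is impossible.}
Rescale $x$ and $y$ by the same factor so that $\lambda=1$.

\emph{The tail of $q$.}
The function $\partial_1V$ is locally Lipschitz and attains the value $L$. So $\Pr(S>L-\varepsilon)\ge c\,\varepsilon^d$ for $0<\varepsilon\le L$.
Taking $\varepsilon=L-W'(y)$ gives $c\,(L-W'(y))^d\le Q(y)$ for $y\ge0$, and $Q$ decays exponentially.
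Hence there are constants $c_1$ and $\kappa>0$ such that
\begin{equation}\label{eq:eta}
W(y)=Ly+c_1+\eta(y),\qquad \eta\ge0\text{ on }\bbR,\qquad\eta(y)\le Ce^{-\kappa y}\text{ for }y\ge0.
\end{equation}
For $0<s<1/2$, Eq.~(\ref{eq:limit}) gives
$$
G(s):=\int_{\bbR^d}e^{-(1-s)V(x)-sx_1}\dd x=e^{sc_0}\int_\bbR e^{-(1-s)W(y)-sLy}\dd y.
$$
By Eq.~(\ref{eq:eta}) and evenness, the last integral equals $e^{-(1-s)c_1}/(L(1-2s))$ plus a function analytic near $s=1/2$.
So $G$ has a simple pole at $1/2$. In this step, let $E_s$ denote expectation for the PDF $e^{-(1-s)V-sx_1}/G(s)$. Then
\begin{equation}\label{eq:pole}
E_s[V(X)-X_1]=\frac{G'(s)}{G(s)}=\frac{2}{1-2s}+O(1),\qquad s\uparrow\tfrac12.
\end{equation}

\emph{The tail of $p$.}
The function $h(r):=v(r)-r$ is increasing and concave for large $r$, and $h(r)=o(r)$.
If $h$ were bounded, $G(s)$ would be comparable to
$$
\int_{\bbR^d}e^{-(1-s)\|x\|-sx_1}\dd x=C\,(1-s)(1-2s)^{-(d+1)/2}.
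$$
For $d\ge2$ this contradicts the simple pole. So $h(r)\to\infty$.

On the other hand, $G(s)\le C\int e^{-h(\|x\|)/2}\dd x$, so this integral diverges.
Hence there are $T_j\to\infty$ with $h'(T_j)\le(2d+2)/T_j$.
Cut $[2T_j,3T_j]$ into $\lfloor\sqrt{T_j}\rfloor$ equal intervals. On one of them, the monotone function $h'$ varies by $O(T_j^{-3/2})$. Let $t_j$ be its midpoint.
Along a subsequence, $t_jh'(t_j+u)$ converges to a constant $a$, locally uniformly in $u$.

\emph{The term of order $1/t_j$.}
Write $x=(x_1,x_\perp)$ and
$$
D_j(x):=V(x+t_je_1)-v(t_j)-x_1=\big(\|x+t_je_1\|-t_j-x_1\big)+\big(h(\|x+t_je_1\|)-h(t_j)\big).
$$
Then $t_jD_j(x)\to\|x_\perp\|^2/2+ax_1$.
For $\|x\|\le t_j/2$, the first bracket lies in $[0,\|x\|^2/t_j]$, and the second is $O(\|x\|/t_j)$.
So $t_j|e^{-sD_j(x)}-1|\le C(1+\|x\|^2)$ there.

Fix $s\in(0,1/2)$. The region $\|x\|>t_j/2$ contributes an exponentially small amount to $E_s|e^{-sD_j}-1|$.
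Indeed, $D_j\ge\inf h-h(t_j)=-o(t_j)$, while the PDF defining $E_s$ is $O(e^{-(1-2s)\|x\|})$.
By dominated convergence,
$$
E\,e^{-s(V(X+t_je_1)-V(X))}=e^{-sv(t_j)}G(s)\left(1-\frac{s}{t_j}E_s\left[\tfrac12\|X_\perp\|^2+aX_1\right]+o(1/t_j)\right).
$$
Choose $0<\kappa'<\min(\kappa,(1-2s)L)$. Then $0\le1-e^{-s\eta(y)}\le Ce^{-\kappa'y}$ on $\bbR$, and so
$$
E\,e^{-s(W(Y+\delta)-W(Y))}=e^{-s(L\delta+c_0+c_1)}G(s)\left(1+O(e^{-\kappa'\delta})\right).
$$
By Eq.~(\ref{eq:limit}), $\delta(t)\sim t/L$, so the last error is $o(1/t_j)$ at $\delta=\delta(t_j)$.
The two expectations are equal by Eq.~(\ref{eq:star}). Therefore
$$
E_s\left[\tfrac12\|X_\perp\|^2+aX_1\right]=\lim_{j\to\infty}t_j\left(L\delta(t_j)+c_0+c_1-v(t_j)\right)=:b,
$$
and $b$ does not depend on $s$.

For $i\ge2$, apply the rotation field $x_1\partial_i-x_i\partial_1$ to $x_ie^{-(1-s)V-sx_1}$ and integrate. This gives $E_sX_1+sE_sX_i^2=0$.
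Hence $(2as-d+1)\,E_sX_1=2bs$, so $E_sX_1$ is a rational function with at most a simple pole at $1/2$.

\emph{The contradiction.}
Let $U(x):=V(x)+x_1$. Together with Eq.~(\ref{eq:pole}), the last statement gives a constant $A$ such that
$$
E_sU=\frac{A}{1-2s}+O(1),\qquad s\uparrow\tfrac12.
$$
We have $U(x)\ge h(\|x\|)$, so $U$ is bounded below and tends to infinity with $\|x\|$.
Since $G(s)\to\infty$, the $E_s$-probability of any ball tends to zero.
Thus $E_sU\to\infty$, and $A>0$.
But Jensen's inequality gives
$$
e^{sE_sU}\le E_se^{sU}=\frac1{G(s)}\int e^{-(1-2s)V(x)}\dd x\le C(1-2s)^{-d}.
$$
So $E_sU=O(\log\frac1{1-2s})$, which contradicts $A>0$.
\end{proof}

\subsection{The Student and Cauchy location families}
All Student densities satisfy Assumption~\ref{ass}.
So in dimension $d\ge2$ the Student location family is reducible only for $\nu=d$, and the Cauchy location family ($\nu=1$) never is.

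For $d=\nu=2$, the density $q_2$ is logistic and $\tanh Y$ is uniform. With $\cosh\delta=1+\Delta^2/4$, Eq.~(\ref{eq:qk}) gives
$$
I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=\frac1{2\sinh\delta}\int_{e^{-\delta}}^{e^\delta}f(u^{-2})\dd u.
$$
For example, the Kullback--Leibler divergence is $2\delta\coth\delta-2$, the squared Hellinger divergence is $2-2\delta/\sinh\delta$, and the total variation distance is $\tanh(\delta/2)$.

\subsection{Log-concave location families}
For log-concave densities, the symmetry can be deduced rather than assumed.
We use the uniqueness part of the theorem of Cordero-Erausquin and Klartag~\cite{CK}:
if $V_1,V_2:\bbR^d\to\bbR$ are convex, $e^{-V_1}$ and $e^{-V_2}$ are PDFs, and the images of these PDFs under $\nabla V_1$ and $\nabla V_2$ coincide, then $V_2$ is a translate of $V_1$.

\begin{theorem}\label{thm:lc}
Let $p=e^{-V}$ be a PDF with $V:\bbR^d\to\bbR$ convex, $d\ge2$, and $E\|\nabla V(X)\|^2<\infty$.
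If $d=2$, assume that $V$ is strictly convex.
Then the location family of $p$ is reducible if and only if $p$ is normal.
\end{theorem}

\begin{proof}
Suppose that the family reduces to $q$. After an affine change of $x$, we have $EX=0$ and $E[\nabla V(X)\nabla V(X)^\top]=I$.
By Lemma~\ref{lem:score}, $\partial_eV(X)\eqd c(e)W'(Y)$ for each unit vector $e$. Comparing second moments shows that $|c(e)|$ is constant.
So the law of $\partial_eV(X)$ takes at most two values. It depends continuously on $e$, and the sphere is connected, so it is constant.

By the Cram\'er--Wold theorem, the law of $\nabla V(X)$ is orthogonally invariant.
Hence $V\circ O$ is a translate of $V$ for every orthogonal matrix $O$. Since $EX=0$, the translation is zero.
So $p$ is spherical, with $v$ convex and nondecreasing. If $d=2$, strict convexity shows that $R$ has no atom.
By Lemma~\ref{lem:lc}, $p$ is normal. The converse is P3.
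\end{proof}

\begin{remark}
The extra hypotheses for $d=2$ in Theorems~\ref{thm:sph} and~\ref{thm:lc} are used only to obtain Eq.~(\ref{eq:sqrt}). We do not know whether they can be removed.
\end{remark}

\section{Reducible statistical models}\label{sec:model}
In P3 the shift is the Fisher--Rao distance of the normal location family.
We now keep this feature and drop all other structure.
Let $(\Theta,g)$ be a connected complete Riemannian manifold of dimension $n\ge2$, with distance $\rho$.
A \emph{smooth positive model} is a family of PDFs $p_\theta>0$, $\theta\in\Theta$, on a $\sigma$-finite measure space, such that $u_x(\theta):=\log p_\theta(x)$ is $C^\infty$ in $\theta$ for every $x$.

\subsection{The hyperbolic families}
Let $\bbH^n:=\{\theta=(\theta_0,\bar\theta)\in\bbR\times\bbR^n:\theta_0=\sqrt{1+\|\bar\theta\|^2}\}$ be the hyperbolic space of curvature $-1$, with base point $o=(1,0)$.
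For $k>n-1$, let $\pi_k$ be the law on the unit ball of $\bbR^n$ with PDF proportional to $(1-\|z\|^2)^{(k-n-1)/2}$.
Let $\pi_{n-1}$ be the uniform law on the unit sphere, which is the weak limit of $\pi_k$ as $k\downarrow n-1$.
Every one-dimensional marginal of $\pi_k$ is the law of $\tanh Y$ for $Y\sim q_k$. Define
$$
H_{\theta,k}(\mathrm{d}z):=\left(\theta_0-\langle\bar\theta,z\rangle\right)^{-k}\pi_k(\mathrm{d}z),\qquad\theta\in\bbH^n,\quad k\ge n-1.
$$

\begin{proposition}\label{prop:hyp}
The measures $H_{\theta,k}$ are probability measures, and their family reduces to $q_k$ with shift $\rho(\theta,\theta')$.
\end{proposition}

\begin{proof}
Let $k>n-1$. Under $x=(1,z)/\sqrt{1-\|z\|^2}$, the hyperbolic volume is $(1-\|z\|^2)^{-(n+1)/2}\dd z$.
So $H_{\theta,k}$ has density $C\cosh^{-k}\rho(\theta,x)$ with respect to the volume, where $C$ does not depend on $\theta$.
By isometry invariance, its mass is that of $H_{o,k}=\pi_k$, and it suffices to consider $\theta=o$ and $\theta'=(\cosh\rho,e_1\sinh\rho)$.
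The likelihood ratio is then $(\cosh\rho-z_1\sinh\rho)^{-k}$, and Eq.~(\ref{eq:qk}) applies.
The case $k=n-1$ follows by letting $k\downarrow n-1$, because the integrands converge uniformly on the closed ball.
\end{proof}

\subsection{The classification}

\begin{theorem}[Reduction at a Riemannian distance]\label{thm:model}
Let $(\Theta,g)$ be connected and complete, of dimension $n\ge2$.
A smooth positive model on $\Theta$ is reducible with shift $\rho(\theta,\theta')$ if and only if, after multiplying $g$ by a constant, one of the following holds.
\begin{enumerate}
\item[(E)] $\Theta$ is isometric to $\bbR^n$, and some sufficient statistic has law $N(\theta,I)$.
\item[(H)] $\Theta$ is isometric to $\bbH^n$, and for some real $k\ge n-1$ a sufficient statistic has law $H_{\theta,k}$.
\end{enumerate}
Up to location and scale, $q$ is normal in case (E) and equals $q_k$ in case (H).
In both cases $g$ is a constant multiple of the Fisher metric.
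\end{theorem}

We use H\"ormander's estimate~\cite{Ho} (see also~\cite[Chapter~IX, \S1]{St}).
Let $\chi\in C_c^\infty(\bbR^n\times\bbR^n)$. Let $\Phi$ be real and smooth near the support of $\chi$, with $\det\partial_\theta\partial_{\theta'}\Phi\ne0$ there.
Then, for all real $\tau$ and all $a,b\in L^2(\bbR^n)$,
\begin{equation}\label{eq:hor}
\left|\iint e^{-i\tau\Phi(\theta,\theta')}\chi(\theta,\theta')\,a(\theta)\,b(\theta')\dd\theta\dd\theta'\right|\le C(1+|\tau|)^{-n/2}\|a\|_2\|b\|_2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Sufficient statistics preserve $f$-divergences. So (E) and (H) imply reducibility, by P3 and Proposition~\ref{prop:hyp}.
Conversely, suppose that the model reduces to $q$ with shift $\rho$.

\medskip\noindent
\underline{Step 1: the score.}
Let $\theta'$ tend to $\theta$ along the geodesic with unit tangent vector $e$, and divide both log-likelihood ratios by $\rho$. We get
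\begin{equation}\label{eq:sc}
\langle\nabla u_X(\theta),e\rangle\eqd W'(Y),\qquad X\sim p_\theta.
\end{equation}
Replacing $e$ by $-e$ shows that this law is symmetric.
Since $n\ge2$, averaging over $e$ shows that it has no atom outside $0$.

\medskip\noindent
\underline{Step 2: $W$ is convex.}
Suppose that $W'$ has a local extremum at $y_0$ with $W'(y_0)\ne0$.
By Step 1, $W'$ is not constant on any interval with endpoint $y_0$.
By Sard's theorem, we can choose a nonzero regular value of $W'$ close to $W'(y_0)$ which is attained on both sides of $y_0$.
Let $y_1<y_0<y_2$ be its preimages nearest to $y_0$.
Then $W''(y_1)W''(y_2)<0$, and $r_0:=y_2-y_1$ can be made as small as we like.

Put $\ell(y,r):=W(y)-W(y-r)$. The function $\ell(\cdot,r_0)$ has a non-degenerate critical point at $y_2$.
It continues to a smooth curve $y(r)$ of critical points. The critical value $m(r):=\ell(y(r),r)$ satisfies
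$$
m'(r_0)=W'(y_1)\ne0,\qquad m''(r_0)=\frac{W''(y_1)W''(y_2)}{W''(y_1)-W''(y_2)}\ne0.
$$
Take two points at distance $r_0$, with $r_0$ smaller than the injectivity radius at the first one.
Near this pair, the phase $\Phi:=m(\rho(\theta,\theta'))$ is smooth, and
$$
\nabla_\theta\Phi=-m'(\|\xi\|)\frac{\xi}{\|\xi\|},\qquad\xi=\exp_\theta^{-1}\theta'.
$$
Since $m'$ and $m''$ do not vanish, this is a local diffeomorphism in $\theta'$.
So Eq.~(\ref{eq:hor}) holds in local coordinates for some nonzero cutoff $\chi\ge0$.

Apply it with $a(\theta)=p_\theta(x)^{1/2-i\tau}$ and $b(\theta')=p_{\theta'}(x)^{1/2+i\tau}$, restricted to compact coordinate neighborhoods. Then integrate over $x$, using the Cauchy--Schwarz inequality and $\int p_\theta=1$.
The integral $\int p_\theta^{1/2-i\tau}p_{\theta'}^{1/2+i\tau}$ depends only on the law of the likelihood ratio. Hence
$$
\left|\iiint\chi(\theta,\theta')\sqrt{q(y)q(y-\rho)}\;e^{i\tau(\ell(y,\rho)-m(\rho))}\dd y\dd\theta\dd\theta'\right|\le\frac{C}{1+|\tau|}.
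$$
Let $M$ be the image of the finite measure $\chi\sqrt{q(y)q(y-\rho)}\dd y\dd\theta\dd\theta'$ under $\ell(y,\rho)-m(\rho)$.
Its Fourier transform is in $L^2$. So $M$ has an $L^2$ density, and $M([-\varepsilon,\varepsilon])=o(\sqrt\varepsilon)$.
But $\ell(y,\rho)-m(\rho)=O((y-y(\rho))^2)$ near the critical curve, which gives $M([-\varepsilon,\varepsilon])\ge c\sqrt\varepsilon$.
This is a contradiction. By Lemma~\ref{lem:convex}, $W$ is convex, and we may take it even.

\medskip\noindent
\underline{Step 3: each minimizing geodesic has a real sufficient statistic.}
Let $\gamma:[-a,a]\to\Theta$ be a minimizing geodesic of unit speed, and let $P_s$ have PDF $p_{\gamma(s)}$.
By Lemma~\ref{lem:NP}, some statistic $T$ has PDF $q(\cdot-s)$ under $P_s$ for $s=\pm a$.

Let $|s|<a$. The same lemma for the pair $(P_{-a},P_s)$ gives $P_s(T>y)\le Q(y-s)$.
If this inequality were strict, the lemma for $(P_s,P_a)$ would give $P_a(T>y)<Q(y-a)$, which is false.
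So $T$ has PDF $q(\cdot-s)$ under every $P_s$. By Eq.~(\ref{eq:suff}), almost surely
$$
u_x(\gamma(s))-u_x(\gamma(-a))=W(T+a)-W(T-s).
$$
This holds first for rational $s$, and then for all $s$ by continuity.
Differentiating at $s=0$, with $e=\gamma'(0)$, we get
$$
\langle\nabla u_x,e\rangle=W'(T),\qquad\Hess u_x(e,e)=-W''(T).
$$

\medskip\noindent
\underline{Step 4: the possible densities $q$.}
By Lemma~\ref{lem:convex}, the relation $F(W'(y))=W''(y)$ defines a continuous function $F$ on $(-L,L)$.
Apply Step 3 to a countable dense set of unit tangent vectors, and discard a null set of $x$.
By continuity, $\|\nabla u_x\|\le L$ on $\Theta$, and
$$
\Hess u_x(e,e)=-F(\langle\nabla u_x,e\rangle)\qquad\text{for all unit }e\text{ with }|\langle\nabla u_x,e\rangle|<L.
$$
Fix $x$ and $\theta$ with $\nabla u_x(\theta)=re_1$, where $r>0$ and $e_1$ is a unit vector. Take a unit vector $e_2\perp e_1$.
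For $|w|<r$, average the identity over $e=(w/r)e_1\pm\sqrt{1-w^2/r^2}\,e_2$.
The left-hand side becomes an affine function of $w^2$.
By Eq.~(\ref{eq:sc}), the possible values of $r$ have supremum $L$.
Hence $F(w)=A-Bw^2$ on $(-L,L)$ for constants $A$ and $B$, and
\begin{equation}\label{eq:hess}
W''=A-B\,(W')^2,\qquad\Hess u_x=-A\,g+B\,\mathrm{d}u_x\otimes\mathrm{d}u_x.
\end{equation}
We have $W'(0)=0$, so $A=W''(0)\ge0$. If $A=0$, then $W'\equiv0$, which is impossible. If $B<0$, then $W'$ blows up at a finite point.
So $A>0$ and $B\ge0$.
After rescaling $y$ and $\rho$ by the same factor, either $W'(y)=y$, or $W'(y)=k\tanh y$ for some $k>0$. Correspondingly,
$$
\Hess u_x=-g,\qquad\text{or}\qquad\Hess\psi_x=\psi_x\,g\quad\text{with }\psi_x:=e^{-u_x/k}.
$$

\medskip\noindent
\underline{Step 5: the geometry and the model.}
Differentiate these equations once more and antisymmetrize. The curvature tensor satisfies
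$$
\mathrm{Riem}(e,e')\nabla u_x=0,\qquad\text{or}\qquad\mathrm{Riem}(e,e')\nabla\psi_x=\langle e,\nabla\psi_x\rangle e'-\langle e',\nabla\psi_x\rangle e.
$$
By Eq.~(\ref{eq:sc}), the gradients span each tangent space as $x$ varies.
So the sectional curvature is identically $0$ in the first case and $-1$ in the second.
By completeness, the universal cover of $\Theta$ is $\bbR^n$ or $\bbH^n$. We lift the model to it.

In the first case, $p_\theta/p_0=\exp(\langle\theta,Z\rangle-\|\theta\|^2/2)$ with $Z(x):=\nabla u_x(0)$.
By Eq.~(\ref{eq:sc}) and the Cram\'er--Wold theorem, $Z\sim N(0,I)$ under $p_0$.
So $Z$ is sufficient and has law $N(\theta,I)$ under $p_\theta$.

In the second case, a solution of $\Hess\psi=\psi g$ is determined by its value and gradient at $o$. It is therefore the restriction to $\bbH^n$ of a linear form. Hence
$$
\frac{p_\theta}{p_o}=\left(\theta_0-\langle\bar\theta,Z\rangle\right)^{-k},\qquad Z(x):=\frac{\nabla u_x(o)}{k},\qquad\|Z\|\le1.
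$$
By Eq.~(\ref{eq:sc}), every one-dimensional marginal of $Z$ under $p_o$ is the law of $\tanh Y$.
So $1\ge E\|Z\|^2=n/(k+1)$, that is, $k\ge n-1$.
By the Cram\'er--Wold theorem, $Z\sim\pi_k$ under $p_o$. So $Z$ is sufficient and has law $H_{\theta,k}$ under $p_\theta$.

In both cases, distinct points of the universal cover carry distinct laws. Hence the covering is trivial.
Finally, Eq.~(\ref{eq:sc}) shows that the Fisher metric is $E[W'(Y)^2]\,g$.
\end{proof}

In particular, P3 in its original form characterizes the normal law without any assumption of symmetry, shape or tails.

\begin{corollary}
Let $p$ be a positive $C^\infty$ PDF on $\bbR^d$, $d\ge2$.
If its location family is reducible with a Mahalanobis distance as shift, then $p$ is normal.
\end{corollary}

\begin{proof}
The parameter space is flat, so $B=0$ in Eq.~(\ref{eq:hess}). Thus $\log p$ has a constant Hessian.
\end{proof}

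\begin{remark}
Through stereographic projection, the case $n=2$, $k=1$ of (H) is the univariate Cauchy location-scale family.
More generally, $n=d+1$, $k=d$ gives the Student family with $\nu=d$ and $\Sigma=\sigma^2I$~\cite{KM}.
Its location subfamily is a horosphere of $\bbH^{d+1}$, and the shift in Theorem~\ref{thm:sph} is the distance in the ambient hyperbolic space.
This is not a Riemannian distance on the horosphere, which is why Theorem~\ref{thm:sph} does not follow from Theorem~\ref{thm:model}.
\end{remark}

\end{document}
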